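\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thrm]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OU}{\mathcal{O}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limiting minimax power against arbitrary local alternatives\\ in the Gaussian functional linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the power of tests of a zero slope in the functional linear model with Gaussian noise, with no assumption on the shape of the alternative. For a Gaussian covariate with given covariance, and any sets of slopes whose signal-to-noise ratio is $o(n^{-1/2})$, we identify the lower limit of the minimax power at all but countably many amplitudes. It is an infimum, over priors satisfying an integrability condition, of the power in a Gaussian shift problem. That problem is built from the cumulants of the inner product of two independent signals. For homogeneous priors that remain contiguous after a slight amplification, the likelihood ratio is asymptotically log-normal with an explicit variance.

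Two nonasymptotic results hold conditionally on any design. Set aside the slopes that an auxiliary test of small level detects with high probability once they are multiplied by $1+\gamma$. On the remaining slopes, every test has nearly the same power as a function of boundedly many, nearly Gaussian, polynomial statistics. Moreover, its power can exceed its size appreciably only where a single quadratic statistic has a nonnegligible mean.
\end{abstract}

\noindent{\it AMS subject classifications.} Primary 62G10; secondary 62J05, 62C20.

\noindent{\it Keywords.} Functional linear regression, minimax hypothesis testing, limit experiment, sharp threshold, adaptive testing, Wiener chaos.

\section{Introduction}

Let a real response $Y$ depend on a centered random element $X$ of a separable Hilbert space $\mathcal H$ through
\begin{equation}\label{model}
Y=\ip{X}{\theta}+\epsilon\ .
\end{equation}
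The noise $\epsilon$ is independent of $X$ and has variance $\sigma^2$, and $\Gamma$ denotes the covariance operator of $X$. From $n$ independent copies $({\bf X},{\bf Y})$ of $(X,Y)$, we want to test
\[H_0:\ \theta=0\qquad\text{against}\qquad H_1:\ \theta/\sigma\in\Theta_n\ ,\]
where $\Theta_n$ is a set of nonzero slopes.

Cardot et al.~\cite{CFMS} regress ${\bf Y}$ on the leading principal components of ${\bf X}$. Hilgert, Mas and Verzelen~\cite{HMV} aggregate Fisher tests of this kind by the method of~\cite{BHL}. They prove that the result is rate optimal, up to an iterated logarithm, on sufficiently smooth ellipsoids aligned with the eigenfunctions of $\Gamma$; see also~\cite{Lei}. They point out that these ellipsoids can be a poor description of the slope, and they suggest combining tests built on several bases. This raises two questions. How much power can be obtained against a general set $\Theta_n$? Which statistics have to be combined to obtain it?

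Two lines of work bear on these questions. Both are mostly set in Gaussian white noise, which is related to \eqref{model} by Meister's equivalence theorem~\cite{Meister}.

The first line concerns separation rates. These are known for $\ell_p$ bodies~\cite{Baraud,IS} and for quadratically convex orthosymmetric sets~\cite{LN}. General bounds appear in~\cite{ABDL,JP}. For an arbitrary set of directions, the preprint~\cite{Blocks} determines the critical radius up to a universal constant, answering a question of Abdalla, Paouris and Vershynin~\cite{APV}. Such results do not give the power, which can go from $\alpha$ to $1$ when the radius changes by a constant factor.

The second line computes the power for particular alternatives. Ermakov~\cite{Ermakov} and Ingster and Suslina~\cite{IS} use priors with independent coordinates. Spiked matrix models have been treated by spherical integrals, by the cavity method and by cycle counts~\cite{OMH,EKJ,BM}, the last in the tradition of~\cite{ALR,Janson}. Two patterns recur in these examples. Either the likelihood ratio is asymptotically log-normal, or the power jumps from $\alpha$ to $1$ at a critical amplitude. We know of no earlier theorem that accounts for these patterns for general priors or sets.

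The aim of this paper is to prove such a theorem.

As a first step, Section~\ref{sec:reduction} describes an arbitrary test under Gaussian noise, conditionally on any design. Outside a set of slopes that become easy to detect after multiplication by $1+\gamma$, the test is nearly equivalent to a test in a Gaussian shift model of bounded dimension. The coordinates of this model are polynomials in ${\bf Y}$ of bounded degree. The bounds depend only on $\gamma$ and on the accuracy required.

As a second step, Section~\ref{sec:power} identifies the limiting shift model. There $X$ is Gaussian with given covariance and the signal-to-noise ratio is $o(n^{-1/2})$. Under an integrability condition on the prior, the limit is determined by the \emph{overlaps} $n\ip{\theta}{\Gamma\theta'}/\sigma^2$ between independent draws. Suppose for instance that these overlaps are asymptotically independent, with limit $\kappa$, and that the prior remains contiguous after a slight amplification. Then the optimal power tends to
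\[\bar\Phi\Big(z_\alpha-\sqrt{\log\E[e^{\kappa}]}\Big)\ .\]
No independence between coordinates is needed, and the second moment of the likelihood ratio may be unbounded. We then obtain the lower limit of the minimax power for every sequence of sets, at all but countably many amplitudes.

Section~\ref{sec:sharp} returns to an arbitrary design and explains the jumps. If weak detection is possible, then strong detection is possible at amplitude $1+\gamma$, except on the slopes seen by one quadratic form. This is an analogue, for signal detection, of the sharp threshold theorems of Friedgut and Bourgain~\cite{Friedgut}.

Limitations are discussed in Section~\ref{sec:discussion}. The main proofs are in Section~\ref{sec:proofs}, the arguments on Wiener chaos are in Section~\ref{sec:chaos}, and the appendix proves two elementary reductions.

\section{Preliminaries}

\subsection{Notations}

A test is a measurable function with values in $[0,1]$. The level $\alpha\in(0,1)$ is fixed, $\bar\Phi$ is the standard normal survival function, and $\bar\Phi(z_\alpha)=\alpha$.

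In the \emph{shift model} of dimension $d\le\infty$, one observes $y=\mu+g$. Here $g$ has $d$ independent standard normal coordinates and $\mu$ is square summable. We write $\E_\mu f=\E f(\mu+g)$ and $\|f\|_r=(\E_0|f|^r)^{1/r}$. A \emph{polynomial} of degree at most $q$ is an element of the sum of the Wiener chaoses $\mathcal C_0,\dots,\mathcal C_q$. For $d<\infty$ this is an ordinary polynomial.

A \emph{prior} $\pi$ is a law for $\mu$ with bounded support, and $a\pi$ denotes the law of $a\mu$. Its likelihood ratio is
\[L_\pi(y)=\int e^{\ip{\mu}{y}-\|\mu\|^2/2}\,\pi(d\mu)\ .\]
The largest $\pi$-average power of a level-$\alpha$ test is denoted $\Pow(\pi)$. The distance $d_{BL}$ between two laws is the largest difference between the integrals of a $1$-Lipschitz function bounded by $1$.

\subsection{Two reductions to the shift model}

We use the following assumptions.
\begin{itemize}
\item[{\bf A.1}] The noise $\epsilon$ is $\mathcal N(0,\sigma^2)$.
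\item[{\bf B.1}] The covariate $X$ is Gaussian. Its covariance $\Gamma$ may depend on $n$, and tests may use it.
\end{itemize}
Under {\bf B.1}, let $\eta_i$ be the sequence of standardized Karhunen-Lo\`eve scores of $X_i$. We identify $\Gamma^{1/2}\theta$ with its coordinates in the eigenbasis of $\Gamma$.

\begin{prop}\label{prop:red}
Assume {\bf A.1} and $n\ge3$.
\begin{enumerate}
\item Conditionally on ${\bf X}$, the vector ${\bf Y}/\sigma$ follows the shift model with $\mu=(\ip{X_i}{\theta}/\sigma)_{i\le n}$. Let ${\bf Y}^*=\|g'\|{\bf Y}/\|{\bf Y}\|$, where $g'$ is an independent standard normal vector of $\R^n$. The total variation distance between the conditional laws of ${\bf Y}^*$ and ${\bf Y}/\sigma$ is at most $(\|\mu\|+\|\mu\|^2)/\sqrt n$.
\item Assume also {\bf B.1}, fix $\sigma$, and put $b=\Gamma^{1/2}\theta/\sigma$. There is a model for $({\bf X},{\bf Y})$ in which $S=\sum_iY_i\eta_i/\|{\bf Y}\|$ is sufficient and follows the shift model with $\mu=\sqrt n\,b$. Its total variation distance to \eqref{model} is at most $\|b\|+\sqrt n\|b\|^2$.
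\end{enumerate}
\end{prop}

Neither ${\bf Y}^*$ nor $S$ involves $\sigma$, and both reductions are exact under $H_0$. Hence ignoring $\sigma$ costs nothing asymptotically when $\|\mu\|^2=o(\sqrt n)$.

\section{Reduction of an arbitrary test}\label{sec:reduction}

The following result is stated in the shift model. By Proposition~\ref{prop:red}, it applies to \eqref{model} under {\bf A.1}, conditionally on any design.

\begin{thrm}[Reduction to bounded dimension]\label{th:red}
For $\gamma\in(0,1]$ and $\delta\in(0,1/2)$, there is an integer $D(\gamma,\delta)$ with the following property. For every $d$ and every test $\phi$, there exist
\begin{itemize}
\item a vector $Z=(Z_1,\dots,Z_m)$ of $m\le D(\gamma,\delta)$ polynomials of degree at most $D(\gamma,\delta)$,
\item a test $\varphi$ on $\R^m$, and a test $\chi$ with $\E_0\chi\le\delta$,
\end{itemize}
such that every $\mu$ satisfies at least one of the two statements below.
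\begin{enumerate}
\item $\E_{(1+\gamma)\mu}\chi\ge1-\delta$.
\item Put $\xi(\mu)=\E_\mu Z$ and let $G\sim\mathcal N(0,I_m)$. The law of $Z$ under $\mu$ is within $\delta$ of the law of $\xi(\mu)+G$ for $d_{BL}$, and the three numbers
\[\E_\mu\phi\ ,\qquad\E_\mu\varphi(Z)\ ,\qquad\E\varphi(\xi(\mu)+G)\]
are within $\delta$ of one another.
\end{enumerate}
\end{thrm}

\begin{remark}[Which statistics to combine]
The point $\mu=0$ satisfies the second statement. An observation with mean $(1+\gamma)\mu$ can be turned into one with mean $\mu$ by rescaling and adding noise. Apply $\varphi(Z)$ to the latter, apply $\chi$ to the former, and take the maximum. If $\phi$ has level $\alpha$, the new test has level $\alpha+2\delta$. Its power at $(1+\gamma)\mu$ is at least $\E_\mu\phi-\delta$ for every $\mu$. Thus the power enhancement construction of Fan, Liao and Yao~\cite{FLY}, with finitely many nearly normal statistics as its first component, nearly dominates every test.
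\end{remark}

\begin{remark}
Janssen~\cite{Janssen} proved that the power function of any test is almost flat on the bounded alternatives orthogonal to a suitable finite dimensional space. Theorem~\ref{th:red} places no bound on $\|\mu\|$. This matters here, because $\|\mu\|$ diverges at nonparametric separation rates.
\end{remark}

\section{Limiting power and minimaxity}\label{sec:power}

\subsection{Power against a prior}

Let $\pi_n$ be priors in shift models of arbitrary dimensions. For independent draws $\mu_1,\mu_2,\dots$ from $\pi_n$, the \emph{overlaps} are the variables $K_{ij}=\ip{\mu_i}{\mu_j}$, $i\neq j$. In the second reduction of Proposition~\ref{prop:red}, $K_{ij}=n\ip{\theta_i}{\Gamma\theta_j}/\sigma^2$.

\begin{defi}[Regular priors]
The sequence $(\pi_n)$ is \emph{regular} if $\sup_n\|L_{p\pi_n}\|_p<\infty$ for some $p\in(1,2]$.
\end{defi}

Since $p$ can be arbitrarily close to $1$, this is a slight strengthening of contiguity. It holds in particular when $\E e^{tK_{12}}$ is bounded for some $t>1$.

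The overlaps of a regular sequence have bounded exponential moments (Lemma~\ref{lem:mom}). Along a subsequence, they therefore converge in law to an array $(\kappa_{ij})$. This array is exchangeable, and its restrictions to disjoint sets of indices are independent. By the Aldous-Hoover theorem~\cite[Chapter 7]{Kallenberg}, it can be represented as
\begin{equation}\label{AH}
\kappa_{ij}=F(U_i,U_j,U_{\{i,j\}})\ ,
\end{equation}
where the $U$'s are independent and uniform on $[0,1]$ and $F$ is symmetric in its first two arguments. For $q\ge1$, let $c_q(u,v)$ be the $q$-th cumulant of $F(u,v,U_{\{1,2\}})$.

\begin{thrm}[Limit of the likelihood ratio]\label{th:prior}
Let $(\pi_n)$ be regular, with overlaps converging in law to \eqref{AH}. Then each $c_q$ is a square integrable, positive semidefinite kernel. Choose expansions
\[\frac{c_q(u,v)}{q!}=\sum_l\xi_{q,l}(u)\,\xi_{q,l}(v)\]
that converge in $L^2$, and put $\xi=(\xi_{q,l})_{q,l}$. Let $G$ be a standard normal sequence with the same indices and let $U$ be an independent uniform variable.

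The law of $G+\xi(U)$ has a density $L_\infty$ with respect to the law of $G$. Under the null hypothesis, $L_{\pi_n}$ converges in law to $L_\infty(G)$, and this limit depends only on the law of $(\kappa_{ij})$. In particular, $\Pow(\pi_n)$ converges to the power of the best level-$\alpha$ test of $G$ against $G+\xi(U)$.
\end{thrm}

We call this last quantity the \emph{Gaussian power} of the array.

The limit is explicit when the conditional law in \eqref{AH} does not depend on $(u,v)$. We say that $(\pi_n)$ is \emph{homogeneous with overlap $\kappa$} if, for every bounded continuous $f$, the kernel $f(\ip{\mu}{\mu'})-\E f(\kappa)$ tends to zero in operator norm on $L^2(\pi_n)$. This is the case when $K_{12},K_{23},K_{34},K_{41}$ converge jointly to four independent copies of $\kappa$, because the trace of the fourth power of that operator then tends to zero.

\begin{cor}[Log-normal limit]\label{cor:hom}
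Let $(\pi_n)$ be homogeneous with overlap $\kappa$. Assume that, for some $\gamma>0$, the law of $y$ under the prior $(1+\gamma)\pi_n$ is contiguous to its null law. Then the cumulants $c_q$ of $\kappa$ exist and are nonnegative, and
\[v^2:=\log\E[e^\kappa]=\sum_{q\ge1}\frac{c_q}{q!}<\infty\ .\]
Under the null hypothesis, $\log L_{\pi_n}$ converges in law to $\mathcal N(-v^2/2,v^2)$. Hence $\Pow(\pi_n)\to\bar\Phi(z_\alpha-v)$.
\end{cor}

\begin{remark}[Role of quadratic statistics]
The proof shows that $c_q/q!$ is the part of $v^2$ carried by statistics of degree $q$. Linear and quadratic statistics carry all of it exactly when $\kappa$ is Gaussian. Otherwise infinitely many degrees contribute, because by Marcinkiewicz's theorem only Gaussian laws have finitely many nonzero cumulants.
\end{remark}

\begin{remark}
The variable $L_\infty(G)$ is the total mass of a Gaussian multiplicative chaos in the sense of Shamov~\cite{Shamov}. His convergence theorem assumes that the covariance kernels converge in measure. Here the overlaps converge only in law. Their residual fluctuations create the Gaussian coordinates of degree $q\ge2$.
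\end{remark}

\subsection{Minimax power over an arbitrary set}

\begin{itemize}
\item[{\bf B.2}] The nonempty sets $\Theta_n\subset\mathcal H$ satisfy $\sup_{\theta\in\Theta_n}\|\Gamma^{1/2}\theta\|^2=o(n^{-1/2})$.
\end{itemize}
This assumption restricts the size of the slopes but not the shape of $\Theta_n$. It is met at the separation distances $n^{-2s/(1+2s)}$ found in~\cite{HMV}. For an amplitude $a>0$, define
\[\Pow^*_n(a)=\sup_T\ \inf_{\sigma>0,\ \theta\in a\sigma\Theta_n}\E_{\theta,\sigma}[T]\ ,\qquad P(a)=\liminf_n\Pow_n^*(a)\ ,\]
where $T$ runs over the tests that have level $\alpha$ for every $\sigma$.

Put $\mathcal T_n=\sqrt n\,\Gamma^{1/2}\Theta_n$. Consider all arrays that arise, along some subsequence, as the limit of the overlaps of regular priors carried by $a\mathcal T_n$. Let $\mathcal G(a)$ be the infimum of their Gaussian powers, with $\mathcal G(a)=1$ if there is no such array.

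\begin{thrm}[Limiting minimax power]\label{th:minimax}
Under {\bf A.1}, {\bf B.1} and {\bf B.2}, the function $P$ is nondecreasing and
\[P(a)\le\mathcal G(a)\le P(a+)\qquad\text{for all }a>0\ .\]
In particular, $P(a)=\mathcal G(a)$ for all but countably many $a$.
\end{thrm}

For sets with enough symmetry, both the infimum and the regularity condition disappear from the statement.

\begin{cor}[Orbits]\label{cor:orbit}
Assume {\bf A.1}, {\bf B.1} and {\bf B.2}. Let $\mathcal T_n$ be an orbit of a compact group acting continuously by linear isometries. Assume that the smallest dimension of a nontrivial representation of this group tends to infinity, and that $K_{12}$ converges in law to $\kappa$ under the uniform prior on $\mathcal T_n$. If $\limsup_n\Pow_n^*(1+\gamma)<1$ for some $\gamma>0$, then
\[\Pow^*_n(1)\longrightarrow\bar\Phi(z_\alpha-v)\ ,\qquad v^2=\log\E[e^\kappa]<\infty\ .\]
\end{cor}

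\begin{remark}[Examples]
The condition on the group holds for rotation groups $SO(k)$, alternating groups on $k$ letters, and products of two such groups, as $k\to\infty$. Three familiar formulas are special cases.
\begin{itemize}
\item For the sphere $\|\mu\|^2=t\sqrt k$ in the span of $k$ eigenfunctions, $\kappa$ is $\mathcal N(0,t^2)$ and $v^2=t^2/2$.
\item Suppose that $s$ coordinates out of $k$ equal $\sqrt t$, that the others vanish, and that $s^2/k\to\lambda$. Then $\kappa/t$ is Poisson with mean $\lambda$ and $v^2=\lambda(e^t-1)$.
\item For $k\times k$ arrays of rank one with $\|\mu\|^2=tk$ and $t<1$, $\kappa/t$ is a product of two independent standard normal variables and $v^2=-\frac12\log(1-t^2)$.
\end{itemize}
The corollary applies in the same way to any array of coefficients, of any order, that is known up to a rotation or an even permutation of its indices.
\end{remark}

\section{Sharp thresholds and adaptation}\label{sec:sharp}

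In the first example above, the power increases smoothly with the amplitude, and a quadratic statistic is informative. The next theorem shows that the two facts are linked in general. Like Theorem~\ref{th:red}, it is stated in the shift model and applies under {\bf A.1} conditionally on any design.

\begin{thrm}[Sharp threshold or quadratic statistic]\label{th:sharp}
For $\gamma\in(0,1]$, there is a constant $C(\gamma)$ with the following property. For every $d$, every $\delta\in(0,1/2]$ and every test $\phi$, there exist a positive semidefinite operator $A$ with $\|A\|_{HS}\le1$ and a test $\chi$ with $\E_0\chi\le\delta$ such that
\[\E_\mu\phi\ge\E_0\phi+\delta\quad\Longrightarrow\quad\ip{\mu}{A\mu}\ge\delta^{C(\gamma)}\ \text{ or }\ \E_{(1+\gamma)\mu}\chi\ge1-\delta\ .\]
\end{thrm}

The centered quadratic statistic associated with $A$ has mean $\ip{\mu}{A\mu}$, and its null variance is at most $2$. A single statistic of this kind cannot be only moderately informative on many orthogonal spaces at once. This has a consequence for adaptation.

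\begin{cor}[Adaptation over orthogonal blocks]\label{cor:adapt}
For $\gamma\in(0,1]$, there is a constant $C'(\gamma)$ with the following property. Let $\delta\in(0,1/2]$, let $E_1,E_2,\dots$ be mutually orthogonal finite dimensional subspaces, and let $\phi$ be a test. There exist a set $\mathcal J$ of at most $\delta^{-C'(\gamma)}$ indices and a test $\chi'$ with $\E_0\chi'\le2\delta$ such that, for every $\mu\in\bigcup_{j\notin\mathcal J}E_j$,
\[\E_\mu\phi\ge\E_0\phi+\delta\quad\Longrightarrow\quad\E_{(1+\gamma)\mu}\chi'\ge1-\delta\ .\]
\end{cor}

For instance, let $E_j\subset\R^n$ be spanned by the score vectors of the empirical principal components with indices in $[2^j,2^{j+1})$, in line with the dyadic grid of~\cite{HMV}. Whatever sets of signals are chosen inside the blocks, weak and strong detection occur at the same amplitude up to the factor $1+\gamma$, except on a number of blocks that does not grow with $n$.

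\section{Discussion}\label{sec:discussion}

Theorem~\ref{th:minimax} leaves out countably many amplitudes, and some exception is necessary. At the critical amplitude of a sparse detection problem, the overlap tends to zero while the log-likelihood ratio can have a nondegenerate infinitely divisible limit~\cite{Ingster97}.

The overlaps determine the power of a regular prior, but we do not express regularity itself in terms of overlaps. In particular, we give no closed formula for the position of a jump.

The constant $D(\gamma,\delta)$ comes from a compactness argument and is not effective. None of the tests is claimed to be computable in polynomial time. The noise is Gaussian throughout, whereas~\cite{HMV} also covers noise with a fourth moment.

Assumption {\bf B.1} enters only through Proposition~\ref{prop:red}. With the first reduction in place of the second, the results of Section~\ref{sec:power} hold conditionally on any sequence of designs, for sets of signals with $\sup\|\mu\|^2=o(\sqrt n)$. The overlaps are then $\sum_i\ip{X_i}{\theta}\ip{X_i}{\theta'}/\sigma^2$, and $\Gamma$ is not used.

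\section{Main proofs}\label{sec:proofs}

\subsection{Additional notations and three tools}

For $\rho\in(0,1]$, let $\OU_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}\,g)$. This operator multiplies $\mathcal C_q$ by $\rho^q$, and
\begin{equation}\label{OU}
\E_\mu f=\E_{\mu/\rho}[\OU_\rho f]\ ,\qquad L_{\rho\pi}=\OU_\rho L_\pi\ ,\qquad\|L_{a\pi}\|_2^2=\E e^{a^2K_{12}}\ .
\end{equation}
We write $f^{=q}$ for the projection of $f$ on $\mathcal C_q$, and $f^{\le Q}=\sum_{q\le Q}f^{=q}$. Throughout, $p\in(1,2]$ and $p'=p/(p-1)$. We use four classical facts.
\begin{itemize}
\item[(F1)] \emph{Hypercontractivity}~\cite{NP}. If $1<r\le s$ and $\rho^2\le(r-1)/(s-1)$, then $\|\OU_\rho f\|_s\le\|f\|_r$. Hence the norms $\|\cdot\|_r$, $2\le r<\infty$, are equivalent on polynomials of a given degree, uniformly in $d$.
\item[(F2)] \emph{Reverse hypercontractivity}~\cite{Borell}. If $f\ge0$, $s<r<1$ and $\rho^2\le(1-r)/(1-s)$, then $\|\OU_\rho f\|_s\ge\|f\|_r$.
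\item[(F3)] \emph{Analyticity}~\cite[Chapter III]{Stein}. The map $z\mapsto\OU_{e^{-z}}$ extends to an analytic family of contractions of $L^p$ on the sector $|\arg z|<\pi/p'$.
\item[(F4)] \emph{Minimax theorem}~\cite{Fan}. Let a real function on a product of two convex sets be affine in each argument. If the second set is compact and the function is continuous in the second argument, then $\inf\max=\max\inf$.
\end{itemize}
The set $\mathcal B_p=\{h\ge0:\|h\|_{p'}\le1\}$ is convex and weakly compact, and
\begin{equation}\label{dual}
\|L_{p\pi}\|_p=\max_{h\in\mathcal B_p}\int\E_{p\mu}h\ \pi(d\mu)\ .
\end{equation}

The first tool turns a large expectation into a powerful test.

\begin{lemma}\label{lem:amp}
Let $h\in\mathcal B_p$ and $\delta\in(0,1)$. There is a test $\chi$ with $\E_0\chi\le\delta$ such that $\E_{p^2\mu}\chi\ge1-\delta$ whenever $\E_{p\mu}h\ge1/\delta$.
\end{lemma}

\begin{proof}
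Let $\chi$ be the indicator of $\{\OU_{1/p}(h^{p'})>1/\delta\}$. Markov's inequality gives $\E_0\chi\le\delta$. Suppose that $\E_{p\mu}h\ge1/\delta$ and put $f=h^{p'}(p\mu+\cdot)$, so that $\OU_{1/p}(h^{p'})(p^2\mu+g)=\OU_{1/p}f(g)$. By (F2) with $r=1/p'$ and $s=1-p$,
\[\|\OU_{1/p}f\|_{1-p}\ge\|f\|_{1/p'}=(\E_{p\mu}h)^{p'}\ge\delta^{-p'}\ .\]
Thus $\E(\OU_{1/p}f)^{1-p}\le\delta^p$, and Markov's inequality gives $\mathbb P(\OU_{1/p}f\le1/\delta)\le\delta^p\delta^{1-p}=\delta$.
\end{proof}

\begin{lemma}\label{lem:mom}
For every prior $\pi$, $\E\cosh((p-1)K_{12})\le\|L_{p\pi}\|_p^2$.
\end{lemma}

\begin{proof}
All the moments $\E K_{12}^q=\|\int\mu^{\otimes q}d\pi\|^2$ are nonnegative. The left side is therefore at most $\E e^{(p-1)K_{12}}=\|L_{\sqrt{p-1}\,\pi}\|_2^2$. Now apply \eqref{OU} and (F1).
\end{proof}

The third tool produces Gaussian coordinates. The Wick product of two polynomials is defined by $\E_\mu[f\diamond h]=\E_\mu f\cdot\E_\mu h$ for all $\mu$. It maps $\mathcal C_j\times\mathcal C_k$ into $\mathcal C_{j+k}$. For a finitely supported multi-index $\nu$, we write $Z^{\diamond\nu}$ for the corresponding Wick monomial and $H_\nu$ for the corresponding product of monic Hermite polynomials.

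\begin{prop}\label{prop:frame}
Consider shift models of dimensions $d_n$. Let countably many sequences $(f_n)$ be given, each bounded in $L^2$ and contained in a chaos of fixed order. There exist a subsequence and a nonempty countable family of sequences $Z_{l,n}\in\mathcal C_{q_l}$, with $q_l\ge1$, such that along the subsequence:
\begin{enumerate}
\item[(a)] under the null hypothesis, $Z_n=(Z_{l,n})_l$ converges in law, with all moments, to a standard normal sequence $G$;
\item[(b)] $\|H_\nu(Z_n)-Z_n^{\diamond\nu}\|_2\to0$ for every $\nu$;
\item[(c)] each given sequence is \emph{captured}: for every $\eta>0$, there is a polynomial $W$ in finitely many variables, not depending on $n$, with $\limsup_n\|f_n-W(Z_n)\|_2\le\eta$;
\item[(d)] there are polynomials $R_{l,n}$ of degree at most $2q_l$ with $\|R_{l,n}\|_2\to0$ and
\[\E\big|Z_{l,n}(\mu+g)-Z_{l,n}(g)-\E_\mu Z_{l,n}\big|^2=\E_\mu R_{l,n}\qquad\text{for all }\mu\ .\]
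\end{enumerate}
\end{prop}

This is proved in Section~\ref{sec:chaos}. By (b), if a sequence $(f_n)$ is captured, then so is each sequence $(f_n^{=q})$.

\subsection{Proof of the reduction theorem}

\begin{proof}[Proof of Theorem~\ref{th:red}]
Put $p=\sqrt{1+\gamma}$. If the theorem fails, then for each integer $n$ there is a test $\phi_n$, in some dimension, for which the conclusion fails with $D=n$. Apply Proposition~\ref{prop:frame} to the sequences $(\phi_n^{=q})$, $q\ge0$. After a further extraction, $(\phi_n,Z_n)$ converges in law under the null hypothesis to a pair $(\phi_\infty,G)$. Let $\psi=\E[\phi_\infty|G]$.

Fix $\eta>0$ with $(2\eta)^{2/p'}\le\delta^2/8$. Choose $m$ and a Lipschitz function $\varphi:\R^m\to[0,1]$ with $\|\psi-\varphi(G_1,\dots,G_m)\|_2\le\eta$. Let $\ell\ge1$ bound its Lipschitz constant. Write $Z_n^m$ for the first $m$ coordinates of $Z_n$, and put $\Delta_n=\phi_n-\varphi(Z^m_n)$.

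Polynomials are dense in Gaussian $L^2$, so $\varphi(Z^m_n)$ is captured, by (a). Hence $(\Delta_n^{\le Q})$ is captured for every $Q$. For any fixed polynomial $W$,
\[\E_0[\Delta_nW(Z_n)]\longrightarrow\E[(\psi-\varphi)W(G)]\le\eta\|W(G)\|_2\ .\]
Since $\|\Delta_n^{\le Q}\|_2^2=\E_0[\Delta_n\Delta_n^{\le Q}]$, it follows that $\limsup_n\|\Delta_n^{\le Q}\|_2\le\eta$. The higher chaoses contribute at most $p^{-Q}$ to $\|\OU_{1/p}\Delta_n\|_2$. Letting $Q\to\infty$ gives $\limsup_n\|\OU_{1/p}\Delta_n\|_2\le\eta$. As $|\Delta_n|\le1$, we obtain $\|\OU_{1/p}\Delta_n\|_{p'}\le\delta^2/8$ for large $n$.

Put $R_n=\sum_{l\le m}R_{l,n}$ and
\[h_n=|\OU_{1/p}\Delta_n|+\frac{4\ell^2}{\delta}\,|\OU_{1/p}R_n|\ .\]
By (d) and (F1), $4h_n/\delta^2\in\mathcal B_p$ for large $n$. Let $\chi$ be the test that Lemma~\ref{lem:amp} associates with this function. If $\E_{p\mu}h_n\ge\delta/4$, the first statement of the theorem holds. Otherwise, \eqref{OU} gives
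\[|\E_\mu\Delta_n|\le\delta/4\qquad\text{and}\qquad(\E_\mu R_n)^{1/2}\le\delta/(4\ell)\ .\]
For large $n$, the null law of $Z_n^m$ is within $\delta/(4\ell)$ of $\mathcal N(0,I_m)$ for $d_{BL}$. By (d) and the translation invariance of $d_{BL}$, the law of $Z_n^m$ under $\mu$ is then within $\delta/(2\ell)$ of $\mathcal N(\E_\mu Z_n^m,I_m)$. Testing against $\varphi/\ell$ completes the second statement.

Neither $m$ nor the degrees $q_1,\dots,q_m$ depend on $n$. This contradicts the choice of $\phi_n$ for large $n$.
\end{proof}

\subsection{Proofs for priors}

\begin{proof}[Proof of Theorem~\ref{th:prior}]
Let $\|L_{p\pi_n}\|_p\le C$. By \eqref{OU}, we also have $\|L_{\pi_n}\|_p\le C$. Steps 1 to 3 show that every subsequence has a further subsequence along which the conclusions hold for one representation \eqref{AH} and one expansion. Step 4 shows that the limit does not depend on these choices.

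\smallskip\noindent{\bf Step 1: coordinates.}
For $q\ge1$, define $S_q:L^2(\pi_n)\to\mathcal C_q$ by
\[S_qh=\Big(\int h(\mu)\,e^{\ip{\mu}{\cdot}-\|\mu\|^2/2}\,\pi_n(d\mu)\Big)^{=q}\ .\]
Its adjoint sends $f$ to the function $\mu\mapsto\E_\mu f$, and $S_q^*S_q$ has kernel $\ip{\mu}{\mu'}^q/q!$. By Lemma~\ref{lem:mom}, $\|S_q^*S_q\|_{HS}$ is bounded in $n$. Hence the $i$-th singular value of $S_q$ is $O(i^{-1/4})$, uniformly in $n$.

Apply Proposition~\ref{prop:frame} to the following sequences:
\begin{itemize}
\item the $i$-th left singular vector of $S_q$ (zero if there is none), for all $i,q\ge1$;
\item $(L_{p\pi_n}\wedge M)^{=q}$, for all integers $M\ge1$ and $q\ge0$.
\end{itemize}
Put $\xi_{l,n}(\mu)=\E_\mu Z_{l,n}$. Every moment of $\xi_n=(\xi_{l,n})_l$ under $\pi_n$ is bounded, because
\[\Big|\int\xi_n^\nu\,d\pi_n\Big|=\big|\E_0[L_{\pi_n}Z_n^{\diamond\nu}]\big|\le C\|Z_n^{\diamond\nu}\|_{p'}\ .\]
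After a further extraction, the overlaps and the variables $\xi_n(\mu_i)$ converge jointly in law, with all moments. We apply the Aldous-Hoover theorem to this enlarged array. It gives a representation \eqref{AH} in which the limit of $\xi_n(\mu_i)$ is $\xi(U_i)$, for some functions $\xi=(\xi_l)_l$.

\smallskip\noindent{\bf Step 2: the likelihood ratio.}
We may assume that $(L_{\pi_n},Z_n)$ converges in law under the null hypothesis to a pair $(\Lambda,G)$. By \eqref{OU},
\[\Big\|L_{\pi_n}-\sum_{q\le Q}p^{-q}(L_{p\pi_n}\wedge M)^{=q}\Big\|_1\le C^pM^{1-p}+Mp^{-Q}\ .\]
The sum on the left is captured. Taking $M$ and then $Q$ large shows that $\Lambda$ is a limit in $L^1$ of polynomials in $G$. Thus $\Lambda=L_\infty(G)$ for a measurable function $L_\infty$.

Let $f$ be a bounded Lipschitz function of finitely many coordinates. By uniform integrability, $\E_0[L_{\pi_n}f(Z_n)]\to\E[L_\infty(G)f(G)]$. On the other hand,
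\[\int\E_\mu R_{l,n}\ \pi_n(d\mu)=\E_0[L_{\pi_n}R_{l,n}]\le C\|R_{l,n}\|_{p'}\longrightarrow0\ .\]
By (a), (d) and the independence of $\mu$ and $g$, this gives
\[\E_0[L_{\pi_n}f(Z_n)]=\int\E f(Z_n(\mu+g))\,\pi_n(d\mu)\longrightarrow\E f(G+\xi(U))\ .\]
Hence $L_\infty$ is the density of the law of $G+\xi(U)$ with respect to the law of $G$.

\smallskip\noindent{\bf Step 3: the kernels.}
Let $N(q,m)$ be the set of multi-indices $\nu$ supported on the first $m$ coordinates with $\sum_l\nu_lq_l=q$. Define the operator
\[\Pi_{q,m}=\sum_{\nu\in N(q,m)}\frac{Z_n^{\diamond\nu}\otimes Z_n^{\diamond\nu}}{\nu!}\qquad\text{on }\mathcal C_q\ .\]
By (a) and (b), the vectors $Z_n^{\diamond\nu}/\sqrt{\nu!}$ are asymptotically orthonormal. So $\Pi_{q,m}$ is within $o(1)$ of the orthogonal projection onto their span. Each singular vector of $S_q$ is captured and the singular values decay uniformly. Therefore
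\[\lim_m\limsup_n\|(I-\Pi_{q,m})S_q\|_{op}=0\ .\]
The operator $S_q^*(I-\Pi_{q,m})S_q$ has kernel
\begin{equation}\label{kernel}
\frac{\ip{\mu}{\mu'}^q}{q!}-\sum_{\nu\in N(q,m)}\frac{\xi_n(\mu)^\nu\,\xi_n(\mu')^\nu}{\nu!}\ .
\end{equation}
In the same iterated limit, its operator norm tends to zero and its Hilbert-Schmidt norm stays bounded. The trace of its fourth power thus tends to zero.

That trace is the expectation of the product of \eqref{kernel} over the pairs $(\mu_1,\mu_2)$, $(\mu_2,\mu_3)$, $(\mu_3,\mu_4)$ and $(\mu_4,\mu_1)$. The $\kappa_{ij}$ are independent given the $U_i$. So, as $n\to\infty$, the trace converges to $\mathrm{tr}[(w_q-B_{q,m})^4]$, where
\[w_q(u,v)=\frac{\E F(u,v,U_{\{1,2\}})^q}{q!}\ ,\qquad B_{q,m}(u,v)=\sum_{\nu\in N(q,m)}\frac{\xi(u)^\nu\xi(v)^\nu}{\nu!}\]
are viewed as integral operators. Consequently $B_{q,m}\to w_q$ in operator norm as $m\to\infty$.

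Put $r_{q,m}(u,v)=\sum_{l\le m,\ q_l=q}\xi_l(u)\xi_l(v)$. In the positive semidefinite order, $r_{q,m}$ and $B_{q,m}$ increase with $m$, and $0\preceq r_{q,m}\preceq B_{q,m}\preceq w_q$. Since $w_q$ is Hilbert-Schmidt, both sequences converge in $L^2([0,1]^2)$. Moreover, as formal power series in $t$,
\[1+\sum_{q\ge1}B_{q,m}(u,v)\,t^q=\exp\Big(\sum_{q\ge1}r_{q,m}(u,v)\,t^q\Big)\ .\]
This is the relation between moments and cumulants. Each $r_{q,m}$ is a fixed polynomial in $B_{1,m},\dots,B_{q,m}$, so it converges in measure to $c_q/q!$. We conclude that
\[\frac{c_q(u,v)}{q!}=\sum_{l:\ q_l=q}\xi_l(u)\xi_l(v)\qquad\text{in }L^2([0,1]^2)\ .\]

\smallskip\noindent{\bf Step 4: uniqueness.}
An expansion of $c_q/q!$ defines an operator $\Xi_q:x\mapsto\sum_lx_l\xi_{q,l}$ from $\ell^2$ to $L^2[0,1]$. The operator $C_q=\Xi_q\Xi_q^*$ has kernel $c_q/q!$. Observing $G+\xi(U)$ amounts to observing, for each $q$, the process
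\[x\longmapsto\sum_lx_lG_{q,l}+(\Xi_qx)(U)\ .\]
Its restriction to $\ker\Xi_q$ is independent noise, with the same law under both hypotheses. Its restriction to $(\ker\Xi_q)^\perp$ is generated by the points $x=\Xi_q^*h$. As a process in $h$, it is a Gaussian process with covariance $C_q$, shifted by $(C_qh)(U)$. The law of $L_\infty(G)$ therefore depends only on the kernels $c_q$.

Any two representations \eqref{AH} of the same law agree after composition with measure preserving maps~\cite[Theorem 7.28]{Kallenberg}. Composing an expansion with such a map does not change the law of $\xi(U)$. So the limit depends only on the law of the array.

Finally, the Neyman-Pearson lemma gives $\Pow(\pi_n)=\min_{0\le c\le1/\alpha}\{c\alpha+\E_0(L_{\pi_n}-c)_+\}$. This converges to the corresponding quantity for $L_\infty$, by uniform integrability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hom}]
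By \eqref{OU}, we may assume that $\gamma\le1$. Put $p=\sqrt{1+\gamma}$ and fix $\eta\in(0,1)$. Let $M_n$ be the infimum of $\|L_{p\pi'}\|_p$ over the priors $\pi'\le\pi_n/(1-\eta)$.

We first show that $(M_n)$ is bounded. By \eqref{dual} and (F4), there is $h\in\mathcal B_p$ with $\int\E_{p\mu}h\,d\pi'\ge M_n$ for all such $\pi'$. The set $\{\mu:\E_{p\mu}h\ge M_n\}$ has $\pi_n$-measure at least $\eta$, since otherwise conditioning $\pi_n$ on its complement would violate this inequality. If $M_n>1$, Lemma~\ref{lem:amp} then yields a test of level $1/M_n$ whose average power under $(1+\gamma)\pi_n$ is at least $\eta(1-1/M_n)$. By contiguity, no subsequence of $(M_n)$ tends to infinity.

We can thus choose regular priors $\pi_n'\le\pi_n/(1-\eta)$. They are again homogeneous with overlap $\kappa$, because their densities are bounded. Consider any limit \eqref{AH} of their overlaps, and let $f$ be bounded and continuous. By the four-cycle computation of Step 3 above, the kernel $\E f(F(u,v,U_{\{1,2\}}))-\E f(\kappa)$ vanishes almost everywhere. So $F(u,v,U_{\{1,2\}})$ has the law of $\kappa$ for almost every $(u,v)$.

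Theorem~\ref{th:prior} now shows that the cumulants $c_q$ of $\kappa$ are nonnegative, and that we may take the deterministic shift $\xi=(\sqrt{c_q/q!})_q$. Absolute continuity forces $v^2=\sum_qc_q/q!<\infty$, by the Cameron-Martin theorem. Hence $L_{\pi'_n}$ converges in law to $\exp(vG_1-v^2/2)$.

The moments and cumulants of $\kappa$ are nonnegative, so the formal relation between them can be summed. It gives $\sum_q\E[\kappa^q]/q!=e^{v^2}$. In particular $\E\cosh\kappa<\infty$, and therefore $\E e^\kappa=e^{v^2}$. To conclude, use $\|L_{\pi_n}-L_{\pi_n'}\|_1\le2\eta$ and let $\eta\to0$.
\end{proof}

\subsection{Proofs of the minimax results}

By the second part of Proposition~\ref{prop:red} and {\bf B.2}, $\Pow_n^*(a)$ differs by $o(1)$ from the minimax power $V_n(a)$ against $a\mathcal T_n$ in the shift model. We work with $V_n$, which is nondecreasing in $a$ by \eqref{OU}.

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
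By rescaling $\Theta_n$, we may take $a=1$. Every prior $\pi$ carried by $\mathcal T_n$ satisfies $V_n(1)\le\Pow(\pi)$. So Theorem~\ref{th:prior} gives $P(1)\le\mathcal G(1)$.

For the converse, fix $p\in(1,2]$ and $\eta\in(0,1)$. Let
\[J_n=\inf_\pi\big\{\Pow(\pi)+\eta^2\|L_{p\pi}\|_p\big\}\ ,\]
where $\pi$ runs over the finitely supported priors on $\mathcal T_n$. The level-$\alpha$ tests form a weakly compact convex set. By \eqref{dual} and (F4), there are such a test $\phi$ and a function $h\in\mathcal B_p$ with
\[\E_\mu\phi+\eta^2\,\E_{p\mu}h\ge J_n\qquad\text{for all }\mu\in\mathcal T_n\ .\]
Each $\mu\in\mathcal T_n$ thus satisfies $\E_\mu\phi\ge J_n-\eta$ or $\E_{p\mu}h\ge1/\eta$. Let $\chi$ be given by Lemma~\ref{lem:amp} with $\delta=\eta$. The test $\frac{\alpha}{\alpha+\eta}\max(\OU_{1/p^2}\phi,\chi)$ has level $\alpha$. Bounding its power on $p^2\mathcal T_n$ from below gives
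\begin{equation}\label{Jn}
J_n\wedge1\le(1+\eta/\alpha)\,V_n(p^2)+\eta\ .
\end{equation}

Suppose that $P(p^2)<1$, and take $\eta$ so small that $(1+\eta/\alpha)P(p^2)+\eta<1$. Follow a subsequence along which $V_n(p^2)\to P(p^2)$. For large $n$, priors that attain $J_n$ up to $1/n$ satisfy $\|L_{p\pi}\|_p\le\eta^{-2}$, so they are regular. Their overlaps converge along a further subsequence. Theorem~\ref{th:prior} then gives $\mathcal G(1)\le(1+\eta/\alpha)P(p^2)+\eta$.

Letting $\eta\to0$ gives $\mathcal G(1)\le P(p^2)$, which is also trivially true when $P(p^2)=1$. It remains to let $p\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orbit}]
Let $\pi_n$ be the uniform prior on $\mathcal T_n$. Its likelihood ratio test is invariant, hence has constant power on the orbit. So $V_n(1)=\Pow(\pi_n)$.

We may assume that $\gamma\le1$. Take $p=\sqrt{1+\gamma}$ and $\eta$ small. By \eqref{Jn}, for all large $n$ some prior on $\mathcal T_n$ satisfies $\|L_{p\pi}\|_p\le\eta^{-2}$. Averaging this prior over the group does not increase the norm. Thus $(\pi_n)$ is regular, and the laws of $y$ under $p\pi_n$ are contiguous to the null laws.

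Let $f$ be bounded and continuous. The operator with kernel $f(\ip{\mu}{\mu'})-\E f(K_{12})$ commutes with the group and annihilates constants. Its eigenspaces for nonzero eigenvalues are therefore representations with no invariant vector, so their dimensions tend to infinity. Its Hilbert-Schmidt norm is bounded, hence its operator norm tends to zero. Thus $(\pi_n)$ is homogeneous with overlap $\kappa$, and Corollary~\ref{cor:hom} applies.
\end{proof}

\subsection{Proofs of the threshold results}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Put $p=\sqrt{1+\gamma}$ and $\mathcal T=\{\mu:\E_\mu\phi\ge\E_0\phi+\delta\}$, which we may assume nonempty. For a finitely supported prior $\pi$ on $\mathcal T$, let
\[M=\|L_{p\pi}\|_p\ge1\ ,\qquad\tau=\Big\|\int\mu\otimes\mu\ d\pi\Big\|_{HS}=(\E K_{12}^2)^{1/2}\ .\]
By (F3), the function $\Psi(z)=\E_0[\phi\cdot\OU_{e^{-z}}(L_{p\pi}-1)]$ is analytic and bounded by $2M$ on a sector that depends only on $p$. By \eqref{OU}, $\Psi(\log p)\ge\delta$.

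Define $z_0>\log p$ by $p^2e^{-2z_0}=(p-1)/2$. For real $z\ge z_0$, put $t=p^2e^{-2z}$. Then \eqref{OU}, the Cauchy-Schwarz inequality and Lemma~\ref{lem:mom} give
\[|\Psi(z)|^2\le\E e^{tK_{12}}-1\le\E\big[|K_{12}|e^{t|K_{12}|}\big]\le\tau\big(\E e^{(p-1)|K_{12}|}\big)^{1/2}\le2M\tau\ .\]
Let $\vartheta>0$ be the harmonic measure of the segment $[z_0,z_0+1]$, seen from $\log p$, in the sector slit along this segment. It depends only on $\gamma$. The two-constants theorem gives
\[\delta\le(2M)^{1-\vartheta}(2M\tau)^{\vartheta/2}\le2M\tau^{\vartheta/2}\ .\]
If $M\le2/\delta$, it follows that $\tau\ge(\delta^2/4)^{2/\vartheta}\ge c:=\delta^{8/\vartheta}$. Hence every such prior satisfies $\delta M/2+\tau/c\ge1$.

Now $\tau$ is the maximum of $\int\ip{\mu}{A\mu}d\pi$ over the weakly compact convex set $\{A\succeq0:\|A\|_{HS}\le1\}$. By \eqref{dual} and (F4), there are an operator $A$ in this set and a function $h\in\mathcal B_p$ such that
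\[\frac\delta2\,\E_{p\mu}h+\frac{\ip{\mu}{A\mu}}{c}\ge1\qquad\text{for all }\mu\in\mathcal T\ .\]
Each $\mu\in\mathcal T$ thus satisfies $\ip{\mu}{A\mu}\ge c/2$ or $\E_{p\mu}h\ge1/\delta$. Lemma~\ref{lem:amp} concludes the proof, with $C(\gamma)=1+8/\vartheta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Take $A$ and $\chi$ from Theorem~\ref{th:sharp}. Put $c=\delta^{C(\gamma)}$ and $\eta=c^2\delta/32$. Let $A_j$ be the compression of $A$ to $E_j$. Since $\sum_j\|A_j\|_{HS}^2\le1$, the set $\mathcal J=\{j:\|A_j\|_{HS}>\eta\}$ has at most $\eta^{-2}\le\delta^{-4C(\gamma)-12}$ elements.

Put $Q_j=\ip{y}{A_jy}-\mathrm{tr}A_j$. Let $\chi'$ be the maximum of $\chi$ and the indicator of the event that $Q_j\ge c/2$ for some $j\notin\mathcal J$. As $\E_0Q_j^4\le60\|A_j\|_{HS}^4$, this event has null probability at most $960\eta^2/c^4\le\delta$.

Let $j\notin\mathcal J$, and let $\mu\in E_j$ satisfy $\E_\mu\phi\ge\E_0\phi+\delta$. If $\ip{\mu}{A\mu}<c$, then $\chi$ already has the required power. Otherwise, at the point $(1+\gamma)\mu$, the statistic $Q_j$ has mean $x\ge c$ and variance at most $2\eta^2+4\eta x$. By Chebyshev's inequality, it falls below $c/2$ with probability at most $8\eta^2/c^2+16\eta/c\le\delta$.
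\end{proof}

\section{Arguments based on Wiener chaos}\label{sec:chaos}

The decomposition of Gaussian polynomials into polynomials of asymptotically normal ones is not new. Parts (a) to (c) of Proposition~\ref{prop:frame} are a version of results of De and Servedio~\cite{DS} and of Herry, Malicet and Poly~\cite{HMP}. We give a short proof in the form needed here. It also yields part (d), which connects the decomposition with testing.

\subsection{Preliminary facts}

We refer to~\cite{NP} for this material. For a square summable tensor $T$ of order $q$, let $I(T)\in\mathcal C_q$ be its multiple integral, which is characterized by $\E_\mu I(T)=\ip{T}{\mu^{\otimes q}}$. We write $\otimes_j$ for the contraction of $j$ indices. For symmetric tensors $T$ and $T'$ of orders $q$ and $q'$, we have $\|I(T)\|_2^2=q!\|T\|^2$, $I(T)\diamond I(T')=I(T\otimes T')$, and
\begin{align}
I(T)\,I(T')&=\sum_{j=0}^{q\wedge q'}j!\binom qj\binom{q'}jI(T\otimes_jT')\ ,\label{product}\\
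I(T)(\mu+g)&=\sum_{j=0}^q\binom qjI\big(T\otimes_{q-j}\mu^{\otimes(q-j)}\big)(g)\ .\label{shift}
\end{align}

For $1\le j<q$, let $\|T\|_{(j)}$ be the operator norm of $T$, viewed as a matrix with $j$ row indices and $q-j$ column indices. Then
\begin{equation}\label{flat}
\|T\otimes_jT'\|\le\|T\|_{(j)}\|T'\|\ .
\end{equation}
A bounded sequence $I(T_n)$ is \emph{flat} if $\|T_n\|_{(j)}\to0$ for all $1\le j<q$. Every bounded sequence in $\mathcal C_1$ is flat.

We use the central limit theorem of Nualart, Peccati and Tudor~\cite[Theorems 5.2.7 and 6.2.3]{NP}. Consider finitely many sequences $I(T_{l,n})$ of fixed orders $q_l$ whose covariance matrix tends to the identity. If $\|T_{l,n}\otimes_jT_{l,n}\|\to0$ for all $l$ and all $1\le j<q_l$, then they converge jointly in law to independent standard normal variables.

\subsection{Proof of Proposition~\ref{prop:frame}}

Fix a free ultrafilter on the integers. Let $\mathbb H_q$ be the Hilbert space of bounded sequences in $\mathcal C_q$, with the limit of the inner products along the ultrafilter, modulo null sequences. The Wick product induces bounded bilinear maps $\mathbb H_j\times\mathbb H_{q-j}\to\mathbb H_q$. For $q\ge1$, let $\mathbb F_q$ be the orthogonal complement in $\mathbb H_q$ of all such products with $1\le j<q$. For symmetric $T$,
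\[\E_0[I(T)\,(I(T')\diamond I(T''))]=q!\,\ip{T}{T'\otimes T''}\ .\]
Taking for $T'$ and $T''$ the leading singular vectors of $T$ shows that the elements of $\mathbb F_q$ are flat along the ultrafilter.

By induction on $q$, the Wick polynomials in elements of $\mathbb F_1,\dots,\mathbb F_q$ are dense in $\mathbb H_q$. Add the first coordinate function to the given sequences, so that the family built below is nonempty. Countably many elements of the spaces $\mathbb F_q$ suffice to approximate all the given sequences to every accuracy. Orthonormalize these elements within each degree, and choose representatives $Z_{l,n}=I(T_{l,n})$ with symmetric tensors.

Flatness, orthonormality and the approximations involve only countably many limits along the ultrafilter. We can therefore choose a subsequence along which they all hold.

\smallskip\noindent{\it Proof of (a).} By \eqref{flat}, the contractions $T_{l,n}\otimes_jT_{l,n}$ tend to zero for $1\le j<q_l$. The central limit theorem above applies, and (F1) gives convergence of the moments.

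\smallskip\noindent{\it Proof of (b) and (c).} We drop the index $n$. Write $Z^{\diamond\nu}=I(T')$, where $T'$ is the symmetrization of a tensor product of factors $T_i$, and let $q'$ be its order. Expand $Z_l\cdot Z^{\diamond\nu}$ by \eqref{product}, with $q=q_l$.

The term $j=0$ is $Z^{\diamond(\nu+e_l)}$, where $e_l$ is the $l$-th unit multi-index. The terms with $1\le j<q$ tend to zero by \eqref{flat}. The term $j=q$, if present, is $q!$ times a sum over the $\binom{q'}{q}$ sets of indices of the tensor product that can be contracted with $T_l$. There are three cases.
\begin{itemize}
\item The set contains some but not all of the indices of a factor $T_i$. The contribution tends to zero because $T_i$ is flat.
\item The set is the union of two or more whole factors. The contribution tends to zero because $T_l$ is flat.
\item The set is exactly one factor $T_i$. The contribution is $\E_0[Z_lZ_i]\,Z^{\diamond(\nu-e_i)}$.
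\end{itemize}
Therefore
\[Z_l\cdot Z^{\diamond\nu}=Z^{\diamond(\nu+e_l)}+\nu_l\,Z^{\diamond(\nu-e_l)}+o(1)\qquad\text{in }L^2\ .\]
This is the recurrence satisfied by the Hermite polynomials. Induction on $\sum_l\nu_l$, with (F1) to control the error terms, proves (b). The given sequences are approximated by Wick polynomials in $Z$, so (c) follows.

\smallskip\noindent{\it Proof of (d).} In \eqref{shift}, the terms $j=q$ and $j=0$ are $Z_l(g)$ and $\E_\mu Z_l$. The other terms are mutually orthogonal, and the sum of their variances is
\[\sum_{j=1}^{q-1}\binom qj^2j!\ \big\langle T_l\otimes_jT_l,\ \mu^{\otimes2(q-j)}\big\rangle\ .\]
This equals $\E_\mu R_l$ with $R_l=\sum_{j=1}^{q-1}\binom qj^2j!\,I(T_l\otimes_jT_l)$. By \eqref{flat}, $\|R_l\|_2\to0$.\qed

\appendix
\section{Proofs of technical details}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
By scaling, we may take $\sigma=1$.

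\smallskip\noindent{\it Part 1.} The vectors ${\bf Y}$ and ${\bf Y}^*$ have the same direction $w={\bf Y}/\|{\bf Y}\|$. Given $w$, the norm of ${\bf Y}^*$ has density proportional to $r^{n-1}e^{-r^2/2}$. The norm of ${\bf Y}$ has this density tilted by $e^{r\ip{\mu}{w}}$. Every such tilt is $1$-strongly log-concave, hence has variance at most $1$. The Kullback divergence between the two conditional laws is therefore at most $\ip{\mu}{w}^2/2$. By Pinsker's inequality, the total variation distance is at most
\[\tfrac12\,\E|\ip{\mu}{w}|\le\tfrac12\big(\E\ip{\mu}{{\bf Y}}^2\ \E\|{\bf Y}\|^{-2}\big)^{1/2}\le\frac12\Big(\frac{\|\mu\|^2+\|\mu\|^4}{n-2}\Big)^{1/2}\ ,\]
which gives the claim for $n\ge3$.

\smallskip\noindent{\it Part 2.} Let $Q_b$ be the model in which the $Y_i$ are independent standard normal variables and, given ${\bf Y}$, the $\eta_i$ are independent with laws $\mathcal N(Y_ib,I)$. Under both $Q_b$ and \eqref{model}, the components of $\eta_i$ orthogonal to $b$ are standard normal and independent of the rest. For $b\ne0$, the pair $(Y_i,\ip{\eta_i}{b}/\|b\|)$ is centered Gaussian. Its covariance under \eqref{model} and under $Q_b$ is respectively
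\[\begin{pmatrix}1+\|b\|^2&\|b\|\\\|b\|&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&\|b\|\\\|b\|&1+\|b\|^2\end{pmatrix}\ .\]
The Kullback divergence between the two samples is thus $n\|b\|^4/2$.

Let $Q_b'$ be obtained from $Q_b$ by replacing the conditional mean $Y_ib$ with $\sqrt n\,Y_ib/\|{\bf Y}\|$. The divergence between $Q_b$ and $Q'_b$ is
\[\tfrac12\|b\|^2\,\E(\|{\bf Y}\|-\sqrt n)^2\le\|b\|^2\ .\]
The density of $Q'_b$ with respect to $Q_0'$ is $\exp(\sqrt n\ip{b}{S}-n\|b\|^2/2)$. So, under $Q_b'$, the statistic $S$ is sufficient and has law $\mathcal N(\sqrt n\,b,I)$. Two applications of Pinsker's inequality finish the proof.
\end{proof}

\end{document}
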